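\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Minimax Rate for\\ Multi-Manifold Spectral Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Li showed that a simple, nontrivial eigenpair of the tensorized Laplace--Beltrami operator cannot be estimated from $n$ samples faster than $n^{-s/(d+2s)}$ in $H^1$, or faster than $n^{-(s+1)/(d+2s)}$ in $L^2$. Here $s$ is the smoothness of the density and $d$ is the dimension of the manifold that carries the eigenfunction. We derive both bounds from one short computation. We add a radial bump to the density and test the eigenvalue equation against a derivative of that bump. The argument uses no perturbation theory for eigenfunctions, and the bumps need not be adapted to an eigenfunction. It gives slightly more than the original: the bounds hold for the eigenfunction alone, in the weaker norms $W^{1,1}$ and $L^1$. For completeness, we also prove the matching oracle upper bound in $H^1$.
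\end{abstract}

\section{Introduction}

In multi-manifold clustering, the data lie on several manifolds that may cross, and one wants to know which manifold produced each point. Spectral methods for this task aim at the tensorized Laplace--Beltrami operator of \citet{GHL}, which acts on each manifold separately. It is therefore natural to ask how accurately any method can recover the eigenpairs of this operator.

For one manifold and densities of smoothness $s=2$, \citet{GLV} found the minimax rate $n^{-2/(d+4)}$ for the sum of the eigenvalue error and the $H^1$ eigenfunction error. They carry out the lower bound on the flat torus. \citet{CD} treat all $s\ge2$ for the different operator $\Delta+\alpha\nabla\log\rho\cdot\nabla$. For $d\ge3$ they obtain the $L^2$ eigenspace rate $n^{-(s+1)/(d+2s)}$, with the lower bound stated for a suitably chosen spectral cluster and a sufficiently large density class. \citet{CL} prove lower bounds at both rates for any simple, nontrivial eigenpair of the tensorized operator, and match the $H^1$ rate with a plug-in estimator. Their minimax theorem is our subject. Their paper also analyzes a particular graph Laplacian; that result is logically separate and is not treated here.

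The difficulty in the lower bound is to show that different densities have different eigenfunctions. \citet{CL} build bumps whose slope has a definite sign on certain witness sets. They rotate each bump toward the gradient of a reference eigenfunction, and control the alignment by parallel transport and Jacobi fields. They then need perturbation theory along paths of densities, to keep the perturbed eigenfunctions near the reference and to bound the remainder in a pointwise differential inequality. A dichotomy between eigenvalue and eigenfunction separation, the Varshamov--Gilbert bound and Fano's inequality give the $H^1$ result. The $L^2$ result takes a further interpolation argument.

Our contribution is a proof without these steps. The idea is to \emph{align the test function instead of the bump}. Let two densities differ by one radial bump, and let $f$ be an eigenfunction for the first. We test both equations against the derivative of the bump in the direction of $\nabla f$. The leading term is then $|\nabla f|$ times the integral of a square, so the two eigenfunctions must differ on the bump by an amount proportional to $|\nabla f|$ (Lemma~\ref{lem:bump}). The test function is chosen after the densities, so no reference eigenfunction is involved. Summing over the bumps produces $\int|\nabla f|$, which is bounded below because the eigenvalue is.

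The other ingredients are known. The hypercube of bumps and the averaging over its edges are the method of \citet{Assouad}; see \citet[Chapter~2]{Tsybakov}. \citet{CL} already subtract the two eigenvalue equations, integrate against a localized cutoff, and use the energy identity to find a nonzero gradient. Subtracting weak formulations and building a test function from the difference of the coefficients is a standard device in coefficient identification; see \citet{Bonito}. The upper bound follows the plug-in approach of \citet{GLV}, \citet{CD} and \citet{CL}, and we claim no new idea there.

\subsection{Notation and Assumptions}\label{sec:notation}

We work in the model of \citet{CL}. Fix positive weights $w_1,\dots,w_N$ with sum one, and set $n_j:=nw_j$.

\begin{assumption}[Manifolds]\label{as:geo}
The manifolds $\M_1,\dots,\M_N\subset\R^D$ are smooth, closed and connected, of dimensions $d_1,\dots,d_N\ge1$, and may intersect. They range over a class $\mathbf M$ with a common lower bound on injectivity radius and common two-sided bounds on sectional curvature and volume.
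\end{assumption}

\begin{assumption}[Densities]\label{as:dens}
For an integer $s\ge2$ and given positive constants, each $\rho_j$ is a $C^s$ probability density on $\M_j$ with $\rho_{\min}\le\rho_j\le\rho_{\max}$ and $\|\nabla^\nu\rho_j\|_\infty\le C^{(\nu)}_\rho$ for $1\le\nu\le s$.
\end{assumption}

Let $\M$ be the \emph{disjoint} union of the $\M_j$. We describe the mixture by one density $q$ on $\M$, equal to $w_j\rho_j$ on $\M_j$, and write $\cP$ for the convex set of all such $q$. Integrals are against Riemannian volume unless marked otherwise. An estimator is a measurable function of $n$ independent draws from $q$ on $\M$. It thus knows the manifolds and the labels, and our lower bounds apply all the more to estimators that see only points of $\R^D$.

The tensorized operator $\bigoplus_j\bigl(-w_j\rho_j^{-1}\dv(\rho_j^2\nabla\,\cdot\,)\bigr)$ is now simply $-q^{-1}\dv(q^2\nabla\,\cdot\,)$. Its eigenpairs $(\lambda,f)$ are defined by
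\begin{equation}\label{eq:weak}
\cE_{q,\lambda}(f,v):=\int_\M\bigl(q^2\langle\nabla f,\nabla v\rangle-\lambda qfv\bigr)=0\qquad\text{for all }v\in H^1(\M),
\end{equation}
and $f$ is \emph{normalized} if $\int qf^2=1$. The eigenvalues $0=\lambda_1(q)=\dots=\lambda_N(q)<\lambda_{N+1}(q)\le\cdots$ are those of the components, merged. We write $f_\ell(q)$ for a normalized eigenfunction of $\lambda_\ell(q)$, and $\gamma_\ell(q):=\min_{m\ne\ell}|\lambda_m(q)-\lambda_\ell(q)|$ for the gap. If the gap is positive, $f_\ell(q)$ is unique up to sign and is supported on one component. Errors are measured modulo this sign. We write $H^0=L^2$, $W^{0,1}=L^1$ and $\|u\|_{W^{1,1}(B)}=\int_B(|u|+|\nabla u|)$.

Throughout, $\ell\ge N+1$, and $p\in\cP$ is a reference density with $\gamma_\ell(p)\ge\gamma>0$. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ depend only on the manifolds, the parameters in Assumption~\ref{as:dens}, $\ell$ and $\gamma$. We use two classical facts.

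\paragraph{Min--max.} The eigenvalues are the min--max values of $\int q^2|\nabla u|^2/\int qu^2$. Testing with $\ell+1$ disjointly supported tent functions on $\M_j$, and using volume comparison, gives
\begin{equation}\label{eq:size}
\lambda_{\ell+1}(q)\le C_0w_j\qquad\text{for all $q\in\cP$ and all $j$},
\end{equation}
where $C_0$ depends only on $\ell$ and the parameters in the two assumptions. In particular $w_j\ge\gamma/C_0$, so $c\le q\le C$ for all $q\in\cP$. The quotients for $q,q'\in\cP$ therefore agree up to a factor $(1+C\|q-q'\|_\infty)^3$, whence
\begin{equation}\label{eq:minmax}
|\lambda_m(q)-\lambda_m(q')|\le C\|q-q'\|_\infty\qquad(m\le\ell+1).
\end{equation}

\paragraph{Elliptic regularity.} Let $u\in H^1$ solve $\dv(A\nabla u)+bu=0$ weakly on a Euclidean ball, with $A$ uniformly elliptic and Lipschitz and $b$ bounded. Then the $C^{1,1/2}$ norm of $u$ on the concentric ball of half the radius is at most a constant times $\|u\|_{L^2}$. The constant depends only on the dimension, the radius and the bounds on $A$ and $b$ \citep[Theorem~8.24 and Corollary~8.36]{GT}. Applied in a finite atlas, this gives
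\begin{equation}\label{eq:reg}
\|f_\ell(q)\|_{C^{1,1/2}(\M)}\le C\qquad\text{for all }q\in\cP.
\end{equation}

\subsection{Main Results}

Call $\M_j$ \emph{nondegenerate} if $\rho_{\min}<1/\vol(\M_j)<\rho_{\max}$. If this fails, Assumption~\ref{as:dens} allows at most one density on $\M_j$, and there is nothing to estimate there. \citet[Section~2.1]{CL} take their reference density to satisfy the class bounds with slack, which implies nondegeneracy.

\begin{theorem}[Eigenfunction lower bound]\label{thm:lower}
Suppose that $f_\ell(p)$ is supported on a nondegenerate component $\M_j$. Let $\cQ$ be the set of $q\in\cP$ such that $q=p$ off $\M_j$, $\gamma_\ell(q)\ge\gamma/2$, and $f_\ell(q)$ is supported on $\M_j$. Then for $k\in\{0,1\}$ and every $n\ge1$,
\[
\inf_{\widehat f}\ \sup_{q\in\cQ}\ \E_q\Bigl[\min_\pm\|\widehat f\pm f_\ell(q)\|_{W^{k,1}(\M_j)}\Bigr]\ \ge\ c\,n^{-(s+1-k)/(d_j+2s)}.
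\]
\end{theorem}

The lower bound of \citet{CL} and its $L^2$ corollary are the cases $k=1$ and $k=0$ of the next statement.

\begin{corollary}[Eigenpair lower bounds]\label{cor:CL}
There is $c_\ell>0$, depending only on $\ell$ and the model class (that is, $\mathbf M$, the density parameters and the fixed weights), with the following property. For every reference model and component $\M_j$ as in Theorem~\ref{thm:lower}, for $k\in\{0,1\}$ and every $n\ge1$,
\[
\inf_{(\widehat\lambda,\widehat f)}\ \sup_{\M\in\mathbf M,\,q\in\cP}\E_q\Bigl[|\widehat\lambda-\lambda_\ell(q)|+\min_\pm\|\widehat f\pm f_\ell(q)\|_{H^k(\M)}\Bigr]
\ge c_\ell\sqrt{\lambda_\ell(p)\,w_j}\;n_j^{-\frac{s+1-k}{d_j+2s}}.
\]
In particular, the right side may be maximized over all such supporting components.
\end{corollary}

With the manifolds and labels known, the rate for $k=1$ is attained.

\begin{theorem}[Oracle upper bound]\label{thm:upper}
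Let $S$ be a nonempty set of component indices. Form $\widehat p$ from $p$ by replacing $\rho_j$, for each $j\in S$, with the kernel density estimator of Appendix~\ref{app:kde} at bandwidth $h_j\asymp(n_j\vee1)^{-1/(d_j+2s)}$. Then
\[
\E_p\Bigl[|\lambda_\ell(\widehat p)-\lambda_\ell(p)|+\min_\pm\|f_\ell(\widehat p)\pm f_\ell(p)\|_{H^1(\M)}\Bigr]\le C\max_{j\in S}n_j^{-s/(d_j+2s)}.
\]
\end{theorem}

The oracle bound of \citet{CL} is the case in which $S$ contains only the supporting component. When $S$ contains every component, the estimator requires no knowledge of any density.

Section~\ref{sec:proof} proves the three results and Section~\ref{sec:conclusion} concludes. The appendix is used only for Theorem~\ref{thm:upper}.

\section{The Lower Bound and the Oracle Upper Bound}\label{sec:proof}

We construct a hypercube of densities in Section~\ref{sec:construction}. In Section~\ref{sec:verify} we show that adjacent vertices have separated eigenfunctions but are hard to tell apart from data. Section~\ref{sec:assouad} averages over the edges. We abbreviate $d:=d_j$.

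\subsection{Construction of the Densities}\label{sec:construction}

Fix a nonzero radial function $\phi\in C_c^\infty(\R^d)$, supported in the open unit ball, with $\int\phi\,dx=0$. Let $h_*$ be the smaller of $1$ and a quarter of the injectivity radius of $\M_j$, and let $0<h\le h_*$. For $z\in\M_j$, take normal coordinates $x$ at $z$ and write the volume element as $J(x)\,dx$. By compactness, the metric coefficients, $J$ and $1/J$ have derivatives of each order bounded on $|x|\le2h_*$, uniformly in $z$. Define
\[
a_z:=h^s\,\phi(x/h)/J(x)\quad\text{on the geodesic ball }B(z,h),\qquad a_z:=0\quad\text{elsewhere on }\M.
\]
Then $\int a_z=0$ and $|\nabla^\nu a_z|\le Ch^{s-\nu}$ for $0\le\nu\le s$.

Let $z_1,\dots,z_K$ be a maximal $2h$-separated subset of $\M_j$. The balls $B_i:=B(z_i,h)$ are disjoint, so $K\le Ch^{-d}$, and the balls $B(z_i,2h)$ cover $\M_j$. Let $\bar p$ equal $w_j/\vol(\M_j)$ on $\M_j$ and $p$ elsewhere. For a small constant $t\in(0,1)$, put
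\[
p_\omega:=(1-t)\,p+t\Bigl(\bar p+t\sum_{i=1}^K\omega_i\,a_{z_i}\Bigr),\qquad\omega\in\{0,1\}^K.
\]

We can fix $t$, independently of $h$, so that every $p_\omega$ lies in $\cQ$. Indeed, the uniform density on $\M_j$ satisfies the bounds of Assumption~\ref{as:dens} strictly. For small $t$ the bracket is therefore in $\cP$, and so is $p_\omega$ by convexity. Also $\|p_\omega-p\|_\infty\le Ct$, so by \eqref{eq:minmax} the first $\ell+1$ eigenvalues move by at most $\gamma/4$ when $t$ is small. Hence $\gamma_\ell(p_\omega)\ge\gamma/2$. The eigenvalues of the other components are unchanged and lie at distance at least $\gamma$ from $\lambda_\ell(p)$. So $\lambda_\ell(p_\omega)$ is not one of them, and $f_\omega:=f_\ell(p_\omega)$ is supported on $\M_j$.

Taking $v=f_\omega$ in \eqref{eq:weak} and using \eqref{eq:reg}, we obtain for every $\omega$
\begin{equation}\label{eq:energy}
\frac\gamma2\le\lambda_\ell(p_\omega)=\int_{\M_j}p_\omega^2|\nabla f_\omega|^2\le C\int_{\M_j}|\nabla f_\omega|.
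\end{equation}

\subsection{Verification of Assouad's Conditions}\label{sec:verify}

\subsubsection{Separation of the eigenfunctions}

\begin{lemma}[One bump]\label{lem:bump}
Let $q,q'\in\cP$ satisfy $q-q'=\tau a_z$ with $\tau\in\R$. Let $f$ and $f'$ be any normalized eigenfunctions for $\lambda:=\lambda_\ell(q)$ and $\lambda':=\lambda_\ell(q')$. Then for $k\in\{0,1\}$,
\[
\|f-f'\|_{W^{k,1}(B(z,h))}\ \ge\ c\,|\tau|\,h^{s+1-k}\Bigl(\int_{B(z,2h)}|\nabla f|-Ch^{d+1/2}\Bigr).
\]
\end{lemma}

\begin{proof}
Choose the normal coordinates at $z$ so that $\nabla f(z)=|\nabla f(z)|\,e_1$. This does not change $a_z$, because $\phi$ is radial. The test function
\[
v(x):=h\,(\partial_1\phi)(x/h)
\]
is supported in $B:=B(z,h)$ and satisfies $|\nabla^\nu v|\le Ch^{1-\nu}$ for $\nu=0,1,2$. Since $\cE_{q,\lambda}(f,v)=0=\cE_{q',\lambda'}(f',v)$,
\begin{equation}\label{eq:identity}
\int(q^2-q'^2)\langle\nabla f,\nabla v\rangle-\int(\lambda q-\lambda'q')fv=\cE_{q',\lambda'}(f'-f,v).
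\end{equation}

By \eqref{eq:reg}, the vector field $(q+q')\nabla f$ has coordinates $\beta e_1+O(h^{1/2})$ on $B$, where $\beta:=(q+q')(z)\,|\nabla f(z)|$. The factor $1/J$ in $a_z$ cancels the Jacobian, so the first integral in \eqref{eq:identity} equals
\[
\tau h^{s+d}\Bigl(\beta\int_{\R^d}\phi\,\partial_1^2\phi\,dx+O(h^{1/2})\Bigr)
=-\tau h^{s+d}\Bigl(\beta\int_{\R^d}(\partial_1\phi)^2\,dx+O(h^{1/2})\Bigr).
\]
Here $\int(\partial_1\phi)^2dx$ is a positive constant. The second integral in \eqref{eq:identity} is $O(|\tau|h^{s+d+1})$, since $|\lambda q-\lambda'q'|\le C|\tau|h^s$ by \eqref{eq:size} and \eqref{eq:minmax}.

The right side of \eqref{eq:identity} is $O(\|f-f'\|_{W^{1,1}(B)})$ by the definition of $\cE$. Integration by parts turns it into $\int(f-f')\bigl(\dv(q'^2\nabla v)+\lambda'q'v\bigr)$, so it is also $O(h^{-1}\|f-f'\|_{L^1(B)})$. For both values of $k$, therefore,
\[
|\tau|\,h^{s+d}\bigl(|\nabla f(z)|-Ch^{1/2}\bigr)\le Ch^{k-1}\|f-f'\|_{W^{k,1}(B)}.
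\]
It remains to note that $\int_{B(z,2h)}|\nabla f|\le Ch^d\bigl(|\nabla f(z)|+h^{1/2}\bigr)$, again by \eqref{eq:reg}.
\end{proof}

\subsubsection{Overlap of the sampling distributions}

Let $P_\omega$ be the law of $n$ draws from $p_\omega$, and let $\omega^i$ be $\omega$ with its $i$th entry flipped. Total variation is at most the Hellinger distance, whose square is subadditive over products \citep[Section~2.4]{Tsybakov}. Hence
\[
\mathrm{TV}(P_\omega,P_{\omega^i})^2\le n\int\bigl(\sqrt{p_\omega}-\sqrt{p_{\omega^i}}\bigr)^2\le Cn\int a_{z_i}^2\le Cnh^{d+2s}.
\]
Set $h:=h_0\,n^{-1/(d+2s)}$. If the constant $h_0\le h_*$ is small enough, then for all $n\ge1$
\begin{equation}\label{eq:overlap}
\int\min(dP_\omega,dP_{\omega^i})=1-\mathrm{TV}(P_\omega,P_{\omega^i})\ge\tfrac12 .
\end{equation}

\subsection{Proofs of the Main Results}\label{sec:assouad}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

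Let $D_i(\omega):=\min_\pm\|f_\omega\pm f_{\omega^i}\|_{W^{k,1}(B_i)}$. Lemma~\ref{lem:bump} applies to either sign, with $|\tau|=t^2$. The balls $B(z_i,2h)$ cover $\M_j$ and $K\le Ch^{-d}$, so for every $\omega$
\begin{equation}\label{eq:sum}
\sum_{i=1}^KD_i(\omega)\ge c\,h^{s+1-k}\Bigl(\int_{\M_j}|\nabla f_\omega|-Ch^{1/2}\Bigr)\ge c'\,h^{s+1-k}.
\end{equation}
The last step uses \eqref{eq:energy}, after decreasing $h_0$ if necessary.

Given an estimator $\widehat f$, let $L_i(\omega):=\min_\pm\|\widehat f\pm f_\omega\|_{W^{k,1}(B_i)}$. The $B_i$ are disjoint, so the loss at $p_\omega$ is at least $\sum_iL_i(\omega)$. For every sample, the triangle inequality gives $L_i(\omega)+L_i(\omega^i)\ge D_i(\omega)$. By \eqref{eq:overlap},
\[
\E_{p_\omega}L_i(\omega)+\E_{p_{\omega^i}}L_i(\omega^i)\ge\tfrac12D_i(\omega).
\]
Sum over $i$ and average over $\omega$. The two terms on the left have the same average, because $\omega\mapsto\omega^i$ is a bijection. By \eqref{eq:sum}, the average risk of $\widehat f$ over the densities $p_\omega\in\cQ$ is at least $\frac14c'h^{s+1-k}=c\,n^{-(s+1-k)/(d+2s)}$.\qed

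\subsubsection{Proof of Corollary~\ref{cor:CL}}

Put $\theta:=(s+1-k)/(d_j+2s)\le1$. By Cauchy--Schwarz, $\|u\|_{W^{k,1}(\M_j)}\le C\|u\|_{H^k(\M)}$, so Theorem~\ref{thm:lower} bounds the minimax risk below by $c\,n^{-\theta}$. That risk does not depend on the reference model. We may therefore use one fixed reference model for each of the finitely many values of $d_j$ that occur, and then $c$ depends only on $\ell$ and the model class. Finally, for every reference model, \eqref{eq:size} gives
\[
\sqrt{\lambda_\ell(p)\,w_j}\;n_j^{-\theta}\le\sqrt{C_0}\,w_j^{1-\theta}n^{-\theta}\le\sqrt{C_0}\,n^{-\theta}.
\]
This proves the corollary with $c_\ell=c/\sqrt{C_0}$.\qed

\subsubsection{Proof of Theorem~\ref{thm:upper}}

Lemma~\ref{lem:kde} gives $\widehat p\in\cP$ and $\E\|\widehat p-p\|_{L^2}\le C\max_{j\in S}n_j^{-s/(d_j+2s)}$. Apply Lemma~\ref{lem:stab} with $q=\widehat p$ and take expectations.\qed

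\section{Conclusion and Further Questions}\label{sec:conclusion}

Both lower bounds come from the single identity \eqref{eq:identity}: a bump in the density changes the eigenfunction locally, in proportion to its gradient. Lemma~\ref{lem:bump} does not require either eigenvalue to be simple, so it may be useful for repeated eigenvalues, a case that \citet{CL} leave open. We have not proved such an extension, and we make no claim that the bound for $k=0$ is sharp for this operator.

\appendix

\section{Auxiliary Tools for the Upper Bound}

\subsection{Kernel Density Estimation}\label{app:kde}

We use the estimator of \citet{CL}, which is a higher-order version of that of \citet{Pelletier} followed by a projection onto the density class. Let $\mathsf K$ be a bounded radial function supported in the unit ball of $\R^{d_j}$, with integral one and vanishing moments of orders $1,\dots,s-1$. Let $Y_1,\dots,Y_m$ be the samples on $\M_j$, and let $J_z$ be the volume density in normal coordinates at $z$. For $h\le h_*$, put
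\[
\widetilde\rho_j(z):=\frac1{mh^{d_j}}\sum_{i:\,Y_i\in B(z,h)}\frac{\mathsf K(h^{-1}\exp_z^{-1}Y_i)}{J_z(\exp_z^{-1}Y_i)},
\]
with $\widetilde\rho_j:=0$ if $m=0$. Fix an $L^2$-dense sequence in the class of Assumption~\ref{as:dens} on $\M_j$. Let $\widehat\rho_j$ be its first member whose $L^2$ distance to $\widetilde\rho_j$ is within $1/n$ of the infimum over the class.

\begin{lemma}[Density estimation]\label{lem:kde}
If $h\asymp(n_j\vee1)^{-1/(d_j+2s)}$, then $\E\|\widehat\rho_j-\rho_j\|_{L^2}\le Cn_j^{-s/(d_j+2s)}$.
\end{lemma}

\begin{proof}
Condition on $m\ge1$. The mean of $\widetilde\rho_j(z)$ is $\int\mathsf K(y)\rho_j(\exp_z(hy))\,dy$. This equals $\rho_j(z)+O(h^s)$, by Taylor's formula along geodesics and the moment conditions. The variance is at most $C/(mh^{d_j})$. So the conditional mean of $\|\widetilde\rho_j-\rho_j\|_{L^2}^2$ is at most $C\bigl(h^{2s}+h^{-d_j}/(m+1)\bigr)$, and this bound also holds for $m=0$. Since $m$ is binomial with parameters $n$ and $w_j$, we have $\E[1/(m+1)]\le1/n_j$. Jensen's inequality gives the stated rate for $\widetilde\rho_j$. Finally, $\rho_j$ belongs to the class, so $\|\widehat\rho_j-\rho_j\|_{L^2}\le2\|\widetilde\rho_j-\rho_j\|_{L^2}+1/n$.
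\end{proof}

\subsection{Stability of a Simple Eigenpair}

\begin{lemma}[Stability]\label{lem:stab}
For every $q\in\cP$,
\[
|\lambda_\ell(q)-\lambda_\ell(p)|+\min_\pm\|f_\ell(q)\pm f_\ell(p)\|_{H^1}\le C\|q-p\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Write $\varepsilon:=\|q-p\|_{L^2}$, $\lambda:=\lambda_\ell(p)$ and $f:=f_\ell(p)$. The left side is bounded by \eqref{eq:size} and \eqref{eq:reg}, so we may assume that $\varepsilon$ is below a small constant. Then $\delta:=\|q-p\|_\infty$ is small too, because the uniformly Lipschitz function $|q-p|$ is at least $\delta/2$ on a ball of radius $c\delta$. Let $(\mu_m,g_m)$ be the eigenpairs for $q$, orthonormal in $L^2(q)$, with $g_\ell=f_\ell(q)$. By \eqref{eq:minmax} at the indices $\ell\pm1$, we have $|\mu_m-\lambda|\ge\gamma/2$ for all $m\ne\ell$. Hence $|\mu_m-\lambda|\ge c(1+\mu_m)$ for those $m$.

Since $\cE_{p,\lambda}(f,\cdot)=0$, the bound \eqref{eq:reg} gives, for all $v\in H^1$,
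\begin{equation}\label{eq:residual}
|\cE_{q,\lambda}(f,v)|=\Bigl|\int(q^2-p^2)\langle\nabla f,\nabla v\rangle-\lambda\int(q-p)fv\Bigr|\le C\varepsilon\|v\|_{H^1}.
\end{equation}
Expand $f=\sum_m\alpha_mg_m$. Put $r:=f-\alpha_\ell g_\ell$ and $v:=\sum_{m\ne\ell}\sgn(\mu_m-\lambda)\,\alpha_mg_m$. Both $\|r\|_{H^1}^2$ and $\|v\|_{H^1}^2$ are comparable to $\sum_{m\ne\ell}(1+\mu_m)\alpha_m^2$, so
\[
c\|r\|_{H^1}^2\le\sum_{m\ne\ell}|\mu_m-\lambda|\,\alpha_m^2=\cE_{q,\lambda}(f,v)\le C\varepsilon\|r\|_{H^1}.
\]
Thus $\|r\|_{H^1}\le C\varepsilon$ and $\alpha_\ell^2=\int qf^2-\int qr^2=1+O(\varepsilon)$, which proves the eigenfunction bound. Taking $v=g_\ell$ in \eqref{eq:residual} gives $|\alpha_\ell|\,|\mu_\ell-\lambda|\le C\varepsilon$, which proves the eigenvalue bound.
\end{proof}

\end{document}
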